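# A Counting Proof for the Balanced 2-Correlation Clustering Problem on Positive Edge Dominant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Balanced 2-Correlation Clustering Problem (B2-CorCP) asks for a bisection of a signed complete graph with the fewest disagreements. Ji, Xu, Du, Gai, and Zhao showed that their threshold-based algorithm is a $(3,24)$-balanced approximation algorithm on $M$-positive edge dominant graphs with $M\geqslant 3$. In this paper, we give a short, self-contained proof of their theorem by counting edges. The proof shows that the same algorithm is a $\left(3,\frac{M+3}{M-1}\right)$-balanced approximation algorithm on $M$-positive edge dominant graphs for every $M>1$. In particular, the ratio 24 can be replaced by 3 when $M\geqslant 3$.

**Key words:** balanced clustering; correlation clustering; positive edge dominant graphs; approximation algorithm

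## 1 Introduction

Many clustering tasks come only with a judgment of "similar" or "dissimilar" for each pair of objects. The Correlation Clustering Problem (CorCP) of Bansal et al. [1] models these judgments as positive and negative edges of a complete graph. It seeks a partition of the vertices with as few disagreements as possible, a disagreement being a positive edge between two clusters or a negative edge inside one.

Bansal et al. [1] gave a constant-factor approximation algorithm for the CorCP, and Charikar et al. [2] obtained the ratio 4 by rounding a Linear Programming (LP) relaxation. When at most two clusters are allowed, there are a 3-approximation algorithm [1], a local-search 2-approximation algorithm [3], and a randomized polynomial time approximation scheme [4]. These results place no condition on the sizes of the clusters.

Ji et al. [5] studied the Balanced 2-CorCP (B2-CorCP), in which the two clusters must be equally large. Their main result (Theorem 3 of Ref. [5]) concerns graphs in which every vertex has at least $M\geqslant 3$ times as many positive edges as negative edges. On such graphs, their LP-rounding algorithm returns two clusters whose sizes are within a factor of 3 and whose cost is at most 24 times that of the best bisection. Their proof, the only one we know of, charges each type of disagreement to the LP solution, separately for the two branches of the algorithm. It has eight lemmas and two intermediate theorems, and it refers to the charging analysis of Ref. [2] for two of the lemmas.

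We observe that no charging is needed. Such a graph on $n$ vertices has at most $n^2/8$ negative edges. A bisection cuts $n^2/4$ edges, so it has at least $n^2/8$ disagreements. Any partition into two clusters cuts at most $n^2/4$ edges, so it has at most $3n^2/8$ disagreements. Thus only the cluster sizes require a look at the algorithm. This gives two contributions:

(1) We prove the theorem of Ji et al., for their algorithm unchanged, from one averaging argument and one edge count.

(2) The same proof lowers the ratio from 24 to 3 for $M\geqslant 3$. It also gives the ratio $(M+3)/(M-1)$ for all $M>1$, which covers the range $1\leqslant M<3$ left open in Ref. [5], except for $M=1$.

Both ingredients have precedents. The averaging argument is that of Lemma 4 in Ref. [5], which we prove again in a shorter form. Bounding an optimum from below by a constant multiple of $n^2$ is a standard step for dense instances [6], and it is used for maximizing agreements in Refs. [1, 4]. Our point is that balance and positive edge dominance together make it available for minimizing disagreements.

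Section 2 fixes the definitions, and Section 3 recalls the algorithm. Section 4 contains the whole proof. Section 5 gives an example, and Section 6 concludes the paper.

## 2 Definition and Formulation of B2-CorCP

Throughout, $G=(V,E)$ is a complete graph on an even number $n\geqslant 2$ of vertices, and $E$ is partitioned into positive edges $E^+$ and negative edges $E^-$. We write $E_y^+$ and $E_y^-$ for the positive and negative edges at vertex $y$. For a partition $(A,B)$ of $V$, let $\mathrm{cost}(A,B)$ be its number of disagreements. The following notions are from Ref. [5].

**Definition 1 (B2-CorCP)** Minimize $\mathrm{cost}(A,B)$ over all bisections, i.e., partitions with $|A|=|B|=n/2$. The minimum is denoted by $OPT$.

**Definition 2 ($(\alpha,\beta)$-balanced approximation algorithm)** This is an algorithm whose output $(V_1,V_2)$ always satisfies

$$\max\{|V_1|,|V_2|\}\leqslant\alpha\min\{|V_1|,|V_2|\}\quad\text{and}\quad \mathrm{cost}(V_1,V_2)\leqslant\beta\cdot OPT.$$

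**Definition 3 ($M$-positive edge dominant graph)** This is a graph $G$ in which $|E_y^+|\geqslant M|E_y^-|$ for every $y\in V$.

The LP relaxation has variables $x_{wy}=x_{yw}$, where the value 1 means that $w$ and $y$ are separated:

$$\begin{aligned}
\min\quad&\sum_{(w,y)\in E^+}x_{wy}+\sum_{(w,y)\in E^-}(1-x_{wy}),\\
\text{s. t.}\quad&x_{wy}+x_{yz}\geqslant x_{wz},&&\forall w,y,z\in V;\\
&\sum_{w\in V}(1-x_{wy})=n/2,&&\forall y\in V;\\
&x_{yy}=0,\quad 0\leqslant x_{wy}\leqslant 1,&&\forall w,y\in V.
\end{aligned}\tag{1}$$

We call the second constraint the *size constraint* at $y$. Every bisection gives a feasible solution.

## 3 Algorithm

Algorithm 1 restates the polynomial time algorithm of Ref. [5]. Ties may be broken arbitrarily.

**Algorithm 1 Threshold-based algorithm of Ji et al. [5]**

1. Compute an optimal solution $x^*$ of Formula (1).
2. For each $y\in V$, let $T_y$ consist of the $n/2$ vertices $w$ with the smallest values $x^*_{wy}$, and put $Avg_y:=\frac{2}{n}\sum_{w\in T_y}x^*_{wy}$.
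3. Choose a center $c\in V$ that minimizes $Avg_c$.
4. If $Avg_c\geqslant 1/4$, put $V_1:=T_c$. Otherwise, put $V_1:=\{w\in V:x^*_{wc}\leqslant 1/2\}$.
5. Return $V_1$ and $V_2:=V\setminus V_1$.

## 4 Analysis

We bound the cluster sizes in Subsection 4.1 and the number of disagreements in Subsection 4.2.

### 4.1 Cluster sizes

**Lemma 1** The output of Algorithm 1 satisfies $n/4<|V_1|<3n/4$.

**Proof** If $Avg_c\geqslant 1/4$, then $|V_1|=n/2$. Otherwise, the size constraint at $c$ and $|T_c|=n/2$ give

$$\sum_{w\notin T_c}(1-x^*_{wc})=\frac n2-\sum_{w\in T_c}(1-x^*_{wc})=\sum_{w\in T_c}x^*_{wc}<\frac n8 .$$

All summands are nonnegative. Each vertex of $V_1\setminus T_c$ contributes at least $1/2$ to the first sum, and each vertex of $T_c\setminus V_1$ contributes at least $1/2$ to the last. Hence $V_1$ arises from the $n/2$ vertices of $T_c$ by adding fewer than $n/4$ vertices and deleting fewer than $n/4$ vertices. ■

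### 4.2 Number of disagreements

**Lemma 2** If $G$ is $M$-positive edge dominant with $M>1$, then every partition $(A,B)$ of $V$ satisfies

$$\bigl|\,\mathrm{cost}(A,B)-|A||B|\,\bigr|\leqslant|E^-|\leqslant\frac{n^2}{2(M+1)}.$$

**Proof** The set of disagreements arises from the $|A||B|$ edges between $A$ and $B$ by deleting the negative ones and adding all other negative edges. This gives the first inequality. For the second, sum $(M+1)|E_y^-|\leqslant|E_y^+|+|E_y^-|\leqslant n$ over $y\in V$, which counts each negative edge twice. ■

The two lemmas give the main result.

**Theorem 1** For every $M>1$, Algorithm 1 is a $\left(3,\frac{M+3}{M-1}\right)$-balanced approximation algorithm for the B2-CorCP on $M$-positive edge dominant graphs. In particular, for $M\geqslant 3$ it is a $(3,3)$-balanced, and hence a $(3,24)$-balanced, approximation algorithm.

**Proof** By Lemma 1, both $|V_1|$ and $|V_2|=n-|V_1|$ lie between $n/4$ and $3n/4$, so they are within a factor of 3. Apply Lemma 2 to the output, for which $|V_1||V_2|\leqslant n^2/4$, and to an optimal bisection, for which $|A||B|=n^2/4$:

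$$\mathrm{cost}(V_1,V_2)\leqslant\frac{n^2}{4}+\frac{n^2}{2(M+1)}=\frac{(M+3)\,n^2}{4(M+1)},$$

$$OPT\geqslant\frac{n^2}{4}-\frac{n^2}{2(M+1)}=\frac{(M-1)\,n^2}{4(M+1)}.$$

The quotient is at most $\frac{M+3}{M-1}$, which is at most 3 when $M\geqslant 3$. ■

**Remark** The intermediate bounds of Ref. [5] compare the output with the LP value, which may be smaller than $OPT$. The ratio in Theorem 1 also holds against that value. Indeed, the size constraints give $\sum_{(w,y)\in E}x^*_{wy}=n^2/4$, so the LP value is at least $\sum_{(w,y)\in E^+}x^*_{wy}\geqslant n^2/4-|E^-|$. This yields the same lower bound as the one used for $OPT$.

## 5 Example

The cost bound in Theorem 1 holds for every partition into two clusters. The following example, which is not needed for the proof, shows that for $M=3$ the constant 3 is best possible in that generality.

Let $n=4k$, and split $V$ into sets $P,Q,R,S$ of size $k$. Make all edges between $P$ and $Q$ negative except for a perfect matching, do the same between $R$ and $S$, and make all remaining edges positive. Each vertex has $k-1$ negative edges and $3k$ positive edges. The graph is therefore 3-positive edge dominant, and $|E^-|=2k(k-1)$.

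The bisection $(P\cup R,\,Q\cup S)$ cuts every negative edge, so it costs $4k^2-|E^-|=2k(k+1)$ and is optimal by Lemma 2. The bisection $(P\cup Q,\,R\cup S)$ cuts no negative edge, so it costs $4k^2+|E^-|=2k(3k-1)$. The quotient $(3k-1)/(k+1)$ tends to 3. We do not claim that Algorithm 1 returns the second bisection.

## 6 Discussion and Conclusion

We have proved the theorem of Ji et al. [5] with the ratio 3 in place of 24, and extended it to all $M>1$ with the ratio $(M+3)/(M-1)$. The proof uses neither the triangle inequalities nor the optimality of $x^*$. It also shows that, on $M$-positive edge dominant graphs with $M>1$, returning an arbitrary bisection is a $\left(1,\frac{M+3}{M-1}\right)$-balanced approximation algorithm. Two questions about Algorithm 1 lie beyond this argument:

- For $M>1$, does solving the LP give a strictly better worst-case ratio than returning an arbitrary bisection?
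- Does Algorithm 1 have a constant ratio for $M=1$, or on general signed complete graphs? There the edge count no longer gives a lower bound of order $n^2$.
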